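# Lower Stackelberg equilibria under noisy observation: vanishing Laplace noise erases the value of commitment in smooth monotone games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lower Stackelberg equilibria, that is, the subgame perfect outcomes of a Stackelberg game, are stable when payoffs and constraints are perturbed. In this paper we perturb the follower's observation of the leader's action. In generic finite games, some mixed equilibrium is known to approach the Stackelberg outcome as the noise vanishes. We show that with a continuum of actions the whole first-mover advantage can be lost in every equilibrium.

First, we consider Laplace noise and smooth two-player games on intervals. We assume strongly convex losses, a monotone reaction, a monotone externality and a condition excluding the leader's extreme actions. Then every limit of the leader's equilibrium losses is a Nash loss of the simultaneous game. Under a null level set condition, the outcomes also converge to Nash equilibria. In particular, all equilibria of the linear Stackelberg duopoly converge to the Cournot outcome.

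Secondly, we consider Gaussian noise and locally analytic games with a scalar leader action and any number of followers. We take an isolated interior lower Stackelberg equilibrium at which the followers' reaction is unique and nondegenerate. If the leader's Nash first-order condition fails there, a fixed neighborhood of her action has exponentially small probability in every equilibrium.

**Keywords:** Stackelberg game; lower Stackelberg equilibrium; stability under perturbation; noisy observation; value of commitment.

## 1 Introduction

Bilevel optimization and Stackelberg games describe a leader who acts first and a follower who reacts to her action. Since the data of such a model are never exact, a basic question is which of its predictions survive small errors.

Pessimistic and optimistic solutions need not survive. This led Loridan and Morgan [10] to the *lower Stackelberg equilibrium* (LSE for short); see also Dempe [7]. Caruso, Ceparano and Morgan [4] proved that LSEs are the outcomes of subgame perfect Nash equilibria, and that they are stable under perturbations of payoffs and constraints.

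These results keep one datum exact: the follower sees the leader's action without error. What is known without this assumption depends on the setting.

- *Pure strategies.* Bagwell [1] observed that, when every signal is possible after every action, pure equilibria yield only Nash outcomes of the simultaneous game. A follower who expects a single action ignores the signal.
- *Mixed strategies in finite games.* Van Damme and Hurkens [6] gave the standard answer to this paradox. In a generic finite game, some mixed equilibrium approaches the Stackelberg outcome, however the noise vanishes. Güth, Kirchsteiger and Ritzberger [9] extended this to many players and showed that genericity matters. Bhaskar [2] found a failure in a contracting model, where it concerns the profits of outside suppliers.
- *A continuum of actions.* Maggi [11] restores the value of commitment by giving the leader private information. Greinecker, Meier and Podczeck [8] study a duopoly with bounded noise. Morgan and Várdy [12] show that commitment loses its value in a different model, where the follower must pay in order to observe.

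The aim of this paper is to treat the basic case: a continuum of actions, a free signal with additive noise of full support, and arbitrary mixed strategies. Since finite games approximate continuous ones, [4] and [6] together suggest that an LSE should survive. We prove that it need not.

Our main result, Theorem 3.1, concerns Laplace noise and smooth two-player games satisfying the convexity, monotonicity and boundary assumptions $\mathcal L_1$)–$\mathcal L_3$). It shows that Bagwell's conclusion holds in the limit for the leader's loss in *all* equilibria. The reason is a rigidity of the support of her strategy. To gain from moving first, she must sometimes take actions that the follower overestimates. We show that such actions force her to be indifferent on a whole interval, and that this interval cannot have a right endpoint.

Theorem 4.1 shows that instability is not peculiar to the Laplace law. It concerns Gaussian noise, a scalar leader action and any number of followers, and it requires local analyticity and nondegeneracy instead of monotonicity. Under its assumptions, when the leader's loss is convex in her action, an LSE survives if and only if it is already a Nash equilibrium.

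The paper is organized as follows. Section 2 recalls the LSE and defines the noisy game. Sections 3 and 4 deal with Laplace and Gaussian noise, respectively, and are independent of each other. Section 5 contains conclusions and open directions.

## 2 Starting point: stability issues in Stackelberg games

All players minimize. The leader chooses $x$ in a compact interval $X$, the follower chooses $y$ in a compact set $Y$, and their losses $l$ and $f$ are continuous.

### 2.1 On lower Stackelberg equilibria

Let $\Psi(x)=\arg\min_{y\in Y}f(x,y)$.

**Definition 2.1** ([10, 4]) A pair $(\bar x,\bar y)$ is an *LSE* if $\bar y\in\Psi(\bar x)$ and
$$l(\bar x,\bar y)\le\inf_{x\in X}\sup_{y\in\Psi(x)}l(x,y).$$

With finitely many followers, $Y=\prod_iY_i\subseteq\mathbb R^M$, follower $i$ has loss $f_i$, and $\Psi(x)$ is the set of the followers' Nash equilibria; see [4, Section 5] and [5]. A *Nash equilibrium of the simultaneous game* is a pair with $\bar y\in\Psi(\bar x)$ and $\bar x\in\arg\min_X l(\cdot,\bar y)$.

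### 2.2 On noisy observation

Let $\rho$ be a positive continuous probability density and $\rho_\sigma(t)=\rho(t/\sigma)/\sigma$. In the game $\Gamma_\sigma$, the followers see only the common signal $s=x+\sigma Z$, where $Z$ has density $\rho$. If the leader draws her action $\xi$ from a probability measure $\mu$, their posterior is
$$\pi_s(dx)\propto\rho_\sigma(s-x)\,\mu(dx).$$

**Definition 2.2** An *equilibrium* of $\Gamma_\sigma$ consists of $\mu$ and a Markov kernel $\beta(dy\mid s)$ such that:

E1) for almost every $s$, $\beta(\cdot\mid s)$ is a mixed best reply to the belief $\pi_s$ (with several followers, a mixed Nash equilibrium under $\pi_s$);

E2) $\mu$ is concentrated on the minimizers over $X$ of
$$U(x)=\iint l(x,y)\,\beta(dy\mid s)\,\rho_\sigma(s-x)\,ds.$$

Its *outcome* is the joint law of the actions, and $c=\min_XU$ is the *leader's loss*.

The function $U$ is continuous, so $U=c$ on $\Sigma:=\operatorname{supp}\mu$. Every Nash equilibrium of the simultaneous game gives an equilibrium of $\Gamma_\sigma$ in which the signal is ignored.

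## 3 Laplace noise: from Stackelberg to Nash

In this section $\rho(t)=\frac12e^{-|t|}$ and $\sigma\le1$. There is one follower, $X=[0,1]$, $Y$ is an interval, and $l,f$ are $C^\infty$ near $X\times Y$. Subscripts denote partial derivatives. We assume:

$\mathcal L_1$) $f_{yy}>0$ and $f_{xy}\ne0$ on $X\times Y$, and for each $x$ there is $\psi(x)\in Y$ with $f_y(x,\psi(x))=0$.

Put $L(x,z)=l(x,\psi(z))$. This is the loss of a leader who plays $x$ and is believed to play $z$. Put also $V(x)=L(x,x)$. We further assume:

$\mathcal L_2$) $L_{xx}>0$ on $X\times X$, and $L_z(x,z)<0$ whenever $0<x<1$;

$\mathcal L_3$) $L_x(0,z)<0$ for each $z$, and $V(1)>\min_xL(x,0)$.

The sign of $L_z$ fixes the orientation of $X$. Assumption $\mathcal L_3$) keeps the leader away from the endpoints.

Let $\mathcal N$ be the set of the leader's Nash actions in the simultaneous game. It is non-empty by Brouwer's theorem. By $\mathcal L_2$) and $\mathcal L_3$),
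$$\mathcal N=\{x\in(0,1)\mid L_x(x,x)=0\}.$$
The LSEs are the pairs $(x,\psi(x))$ with $x$ minimizing $V$. Since $V'=L_z<0$ on $\mathcal N$, they are strictly better for the leader than every Nash equilibrium.

Unless stated otherwise, the constants in $O(\cdot)$ depend only on the game. We write $A\asymp B$ when $C^{-1}B\le A\le CB$ for such a constant $C>0$.

### 3.1 Preliminary results

Let $F(x,z)=\pm f_y(x,\psi(z))$, with the sign chosen so that $F_z>0>F_x$. Note that $F(x,x)=0$. In an equilibrium the follower plays $\psi(z(s))$, where the *perceived action* $z(s)$ is the unique solution of
$$\int F(x,z(s))\,e^{-|s-x|/\sigma}\mu(dx)=0 .$$

Write $\underline x=\min\Sigma$ and $\overline x=\max\Sigma$. The function $z$ is Lipschitz and takes values in $[\underline x,\overline x]$. Differentiation gives, for almost every $s$,
$$\sigma z'(s)\int F_z\,d\pi_s=-2\int_{x>s}F\,d\pi_s=2\int_{x<s}F\,d\pi_s , \tag{1}$$
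with integrands evaluated at $(x,z(s))$. The second expression is nonnegative if $z(s)\le s$, and the third if $z(s)\ge s$. So $z$ is nondecreasing. It is constant on each side of $[\underline x,\overline x]$.

For a smooth function $h(x,z)$ define
$$[h](x)=\int h(x,z(s))\rho_\sigma(s-x)\,ds,$$
$$\langle h\rangle_\pm(x)=\int_{\pm(s-x)>0}h(x,z(s))\,z'(s)\,\rho_\sigma(s-x)\,ds,$$
and $\langle h\rangle=\langle h\rangle_++\langle h\rangle_-$. Then, almost everywhere,
$$[h]'=[h_x]+\langle h_z\rangle,\qquad \sigma\langle h\rangle_\pm'=\pm\langle h\rangle_\pm\mp\tfrac12h(x,z(x))z'(x)+\sigma\langle h_x\rangle_\pm. \tag{2}$$

Set $k=[L_x]$ and $N=\langle1\rangle$. By (2), $U=[L]$ is of class $C^2$, and
$$\begin{aligned}U'&=k+\langle L_z\rangle,\qquad k'=[L_{xx}]+\langle L_{xz}\rangle,\\ \sigma U''&=\langle L_z\rangle_+-\langle L_z\rangle_-+\sigma\big([L_{xx}]+2\langle L_{xz}\rangle\big).\end{aligned} \tag{3}$$

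**Lemma 3.1.** *There is a compact interval in $(0,1)$ that contains $\Sigma$ for every $\sigma$ and every equilibrium. Moreover, at each $x\in\Sigma$ we have $U'=0$, $U''\ge0$, and:*

i) *$k\asymp N$, so that $k\ge0$ and $N=O(1)$;*

ii) *$c=L(x,z(x))+O(\sigma)$ and $k=L_x(x,z(x))+O(\sigma)$;*

iii) *$k\pm\sigma U''=-2\langle L_z\rangle_\mp+O(\sigma)$.*

*Proof.* By (3) and $\mathcal L_3$), $U'<0$ on a fixed neighborhood of $0$. Since $0\le z\le\overline x$, we have
$$V(\overline x)\le U(\overline x)=c\le\min_xL(x,0).$$
So $\overline x$ stays away from $1$. Thus the points of $\Sigma$ are interior minimizers of $U$, and $-L_z\asymp1$ there.

Now i) and iii) follow from (3). Statement ii) follows from i) and the identity
$$\int|z(s)-z(x)|\rho_\sigma(s-x)\,ds=\sigma N(x).\qquad\square$$

A *gap* is an interval $(u,v)$ with $u,v\in\Sigma$ that contains no point of $\Sigma$. On a gap, the perceived action satisfies a logistic-type equation.

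**Lemma 3.2.** *For each gap there are $a\in[0,u]$ and $b\in[v,1]$ with $a<z<b$ on $[u,v]$ and with the following property. Put*
$$\tau=\frac{a+b-2z}{b-a},\qquad g=\frac{(z-a)(b-z)}{b-a}=(z-a)\frac{1+\tau}2=(b-z)\frac{1-\tau}2 .$$
*Then, on the gap,*
$$\sigma z'=\frac{2g}{1+\omega(z)g}\asymp g,\qquad g'=\tau z',\qquad \sigma\tau'=-\frac{1-\tau^2}{1+\omega(z)g}, \tag{4}$$
*where $\omega$ and each of its derivatives are $O(1)$. In particular, $\sigma(\log z')'=2\tau+O(g)$.*

*Proof.* Let $A(z)$ be the average of $F(x,z)$ over $x\le u$ with weight $e^{x/\sigma}\mu(dx)$. Let $B(z)$ be its average over $x\ge v$ with weight $e^{-x/\sigma}\mu(dx)$. Then $A',B'\asymp1$, and their higher derivatives are $O(1)$. So
$$A=(z-a)\tilde A,\qquad B=(z-b)\tilde B,$$
where $a\le u$, $b\ge v$, and $\tilde A,\tilde B\asymp1$ have bounded derivatives.

On the gap, the equation for $z(s)$ says that $-A(z(s))/B(z(s))$ is a positive multiple of $e^{2s/\sigma}$. Hence $\sigma z'\,(A'/A-B'/B)=2$. The bracket equals $1/g+\omega$, with $\omega=(\log(\tilde A/\tilde B))'$. It is comparable to $1/g$, because $A'/A\asymp1/(z-a)$ and $-B'/B\asymp1/(b-z)$.

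The remaining formulas follow by differentiation, using $4g/(b-a)=1-\tau^2$. □

### 3.2 The structure of the support

Consider a sequence $\sigma=\sigma_n\to0$, equilibria of $\Gamma_{\sigma_n}$, and gaps $(u,v)$ such that
$$\ell_n:=(v-u)/\sigma\to\ell\in[0,+\infty].$$
Put $\lambda=k(u)+\sigma$ and
$$d_n(t)=\frac{U(u+\sigma t)-c}{\sigma\lambda},\qquad 0\le t\le\ell_n .$$
The function $d_n$ is nonnegative. Both $d_n$ and $d_n'$ vanish at $0$ and at $\ell_n$.

**Lemma 3.3.** *Along a subsequence, there are $\kappa,\theta\ge0$ with $\kappa+\theta>0$, and a solution on $\mathbb R$ of*
$$d'-d'''=\kappa+\theta t-w,\qquad w'=2\tau w,\qquad \tau'=-(1-\tau^2), \tag{5}$$
*with $w\ge0$ and $|\tau|\le1$, such that $d_n-d\to0$ in $C^5([0,\min\{\ell_n,R\}])$ for each $R>0$. Moreover:*

i) *$\int_0^\ell w(t)e^{-t}dt<+\infty$;*

ii) *if $k(u)/\sigma\to+\infty$, then $\kappa=1$ and $\theta=0$;*

iii) *if $(z(u)-u)/\sigma\to+\infty$, then $\tau\equiv-1$; if $(v-z(u))/\sigma\to+\infty$, then $\tau\equiv1$.*

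*Proof.* We work on the window $0\le t\le\min\{\ell_n,R\}$, with $x=u+\sigma t$, and let constants depend on $R$. There $N(x)\le e^RN(u)=O(\lambda)$. By (2),
$$U'-\sigma^2U'''=k-\sigma^2k''+L_z(x,z(x))z'-2\sigma\big(\langle L_{xz}\rangle_+-\langle L_{xz}\rangle_-\big)-\sigma^2\langle L_{xxz}\rangle, \tag{6}$$
and $\sigma^2k''=O(\sigma^2+\sigma N)$.

We first show that $z'=O(\lambda)$ on the window. Since $\sigma(\log z')'=O(1)$, it is enough to find one point of the gap with $t\le1$ where this holds. If $\ell_n\ge1$, such a point exists because $N(u)=O(\lambda)$. If $\ell_n<1$, Rolle's theorem gives a point of the gap where $U'''=0$. At that point, (3) and (6) give $z'=O(N+\sigma^2)=O(\lambda)$.

It follows that $g=O(\sigma)$ on the window. By (4) and (2), all the $t$-derivatives of $z'$ and of the functions $\langle h\rangle_\pm$ are $O(\lambda)$. Put
$$\kappa_n=\frac{k(u)}\lambda,\qquad\theta_n=\frac{\sigma L_{xx}(u,z(u))}\lambda,\qquad w_n(t)=-\frac{L_z(u,z(u))\,z'(u+\sigma t)}\lambda .$$
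By (3), $k(u+\sigma t)/\lambda=\kappa_n+\theta_nt+O(\sigma)$. Hence (4) and (6) show that $d_n$, $w_n$ and $\tau(u+\sigma t)$ satisfy (5) with coefficients $\kappa_n,\theta_n$. The errors are $O(\sigma)$, together with each of their $t$-derivatives.

The initial values are bounded; for $d_n''(0)$ this follows from (3). Choose a subsequence along which the initial values and the coefficients converge. Continuous dependence for differential equations gives the stated convergence. Since $\kappa_n+\sigma/\lambda=1$, we obtain $\kappa+\theta>0$ and ii).

Statement i) follows from $N(u)=O(\lambda)$ and Fatou's lemma. Statement iii) follows from $g(u)=O(\sigma)$ and the last two expressions for $g$ in Lemma 3.2. □

The next result is the key step.

**Proposition 3.1.** *There is $K\ge1$ such that, for small $\sigma$, every gap $(u,v)$ of every equilibrium satisfies:*

i) *$z(u)\le u+K\sigma$;*

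ii) *if $k(u)\ge K\sigma$, then $U''(u)>0$;*

iii) *if $k(u)\ge K\sigma$ and $v-u\le\sigma/K$, then $U''(v)\le\big(1+\frac{v-u}\sigma\big)U''(u)$.*

*Proof.* For each statement we argue by contradiction. We take counterexamples with $K=n$ and $\sigma_n<1/n$, and apply Lemma 3.3. By (5), $w$ is a nonnegative multiple of $e^{2t}$, of $e^{-2t}$, or of $\cosh^{-2}(t-t_0)$. So $w$ is quasiconcave, and it differs from $\kappa+\theta t$. Let $T=d-d''$, so that $T'=\kappa+\theta t-w$.

*Claim 1: if $0<\ell<+\infty$, there are $0<t_1<t_2<t_3<\ell$ with $T(t_1)<0$, $T(t_2)>0$ and $T(t_3)<0$.*

The function $d$ is nonnegative on $[0,\ell]$. It is not identically zero, since $T'\not\equiv0$. At a maximizer $t_2$ we have $T(t_2)>0$. Since $d$ and $d'$ vanish at both ends,
$$\int_0^{t_2}T(t)\sinh(t_2-t)\,dt=\int_{t_2}^\ell T(t)\sinh(t-t_2)\,dt=-d(t_2)<0 .$$
This gives $t_1$ and $t_3$.

*Claim 2: if $\ell=0$, write $d_n(t)=t^2(\ell_n-t)^2Q_n(t)$ and $\tau_0=\tau(0)$. Then, uniformly on $[0,\ell_n]$,*
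$$Q_n\to\frac{2\tau_0\kappa-\theta}{24}\ge0,\qquad Q_n'\to\frac{(6\tau_0^2-2)\kappa}{120}.$$

By Rolle's theorem $d''(0)=d'''(0)=0$, so $w(0)=\kappa$. Differentiating (5) gives
$$d^{(4)}(0)=2\tau_0\kappa-\theta,\qquad d^{(5)}(0)=(6\tau_0^2-2)\kappa.$$
Now $Q_n(t)$ is the divided difference of $d_n$ at the nodes $0,0,\ell_n,\ell_n,t$, and $Q_n'(t)$ is the one with $t$ repeated. The mean value theorem for divided differences gives the two limits. The first is nonnegative because $Q_n\ge0$.

*Proof of i).* Here $\tau\equiv-1$ and $w=w(0)e^{-2t}$. If $\ell=0$, Claim 2 gives $2\kappa+\theta\le0$, which is false. If $0<\ell<+\infty$, then $T$ is convex, against Claim 1.

Let $\ell=+\infty$, and return to the functions of Lemma 3.2. By (4), $\tau$ decreases along the gap, so it stays close to $-1$. Then $g$ decreases too, and stays $O(\sigma)$. For large $n$ we therefore have $\sigma(\log z')'\le-1$, so $z'(u+\sigma t)=O(\lambda e^{-t})$ on the whole gap. Consequently,
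$$z(v)-z(u)=O(\sigma),\qquad\langle1\rangle_-(v)=O\big(\lambda(1+\ell_n)e^{-\ell_n}\big)=o(\lambda).$$
Lemma 3.1 iii) gives $k(v)\le o(\lambda)+O(\sigma)$. On the other hand, with $c_0=\min L_{xx}>0$, Lemma 3.1 ii) gives
$$k(v)\ge k(u)+c_0\sigma\ell_n-O(\sigma).$$
Since $\lambda=k(u)+\sigma$ and $\ell_n\to+\infty$, these bounds are incompatible.

*Proof of ii) and iii).* Here $\kappa=1$ and $\theta=0$. Suppose first that $\ell=0$, as is necessarily the case in iii). We have $d_n''(0)=2\ell_n^2Q_n(0)$ and $d_n''(\ell_n)=2\ell_n^2Q_n(\ell_n)$. Claim 2 gives $\tau_0\ge0$, and there are two cases.

- If $6\tau_0^2<2$, then $Q_n(0)>Q_n(\ell_n)\ge0$ for large $n$.
- If $6\tau_0^2\ge2$, then $Q_n(0)\to\tau_0/12>0$, and $Q_n'/Q_n(0)\to(6\tau_0^2-2)/(10\tau_0)\le2/5$.

In both cases the conclusions of ii) and iii) hold for large $n$, a contradiction.

It remains to treat ii) when $\ell>0$. The counterexamples have $U''(u)=0$, so $d''(0)=T(0)=0$.

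If $\ell<+\infty$, Claim 1 shows that $T'=1-w$ takes successively a negative, a positive and a negative value. This contradicts the quasiconcavity of $w$.

If $\ell=+\infty$, then $d\ge0$ forces $w(0)-1=d'''(0)\ge0$. By part i), $(v-z(u))/\sigma\to+\infty$, so $w=w(0)e^{2t}$. This contradicts Lemma 3.3 i). □

We can now show that, at every point of the support, the perceived action exceeds the true one by at most $O(\sigma)$.

**Proposition 3.2.** *There is $K'$ such that, for small $\sigma$, every equilibrium satisfies $z(x)\le x+K'\sigma$ for all $x\in\Sigma$.*

*Proof.* At $\overline x$ we have $\langle L_z\rangle_+=0$, so Lemma 3.1 iii) gives $\sigma U''(\overline x)=k(\overline x)+O(\sigma)$. After enlarging $K$, Proposition 3.1 ii) therefore holds also for $u=\overline x$.

Let $K'=K+2K/c_0$, and suppose that $z(x_0)>x_0+K'\sigma$ for some $x_0\in\Sigma$. Since $z$ is nondecreasing, Proposition 3.1 i) shows that no gap starts in $[x_0,x_0+(K'-K)\sigma]$. As $\overline x\ge z(x_0)$, this interval lies in $\Sigma$.

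Let $[x_0,x_1]$ be the longest interval in $\Sigma$ starting at $x_0$. On it $U$ is constant, so $U''(x_1)=0$. By (3) and Lemma 3.1 i), we also have $k\ge0$ and $k'\ge c_0-Ck$ on it, for a constant $C>0$. Hence, for small $\sigma$,
$$k(x_1)\ge\frac{c_0}C\big(1-e^{-C(K'-K)\sigma}\big)>K\sigma .$$

Choose $\delta\in(0,\sigma/K]$ such that $k\ge K\sigma$ on $[x_1,x_1+\delta]$. Since $U''(x_1)=0$, the point $x_1$ is neither $\overline x$ nor the left end of a gap. So $\Sigma$ accumulates at $x_1$ from the right. By the maximality of $x_1$, some gap starts at a point $u_0\in(x_1,x_1+\delta)$.

By Proposition 3.1 ii), $U''(u_0)>0$, so $u_0$ is isolated in $\Sigma$. It is therefore the right end of a gap $(u_1,u_0)$, with $u_1>x_1$. Repeating the argument gives consecutive gaps with endpoints $u_0>u_1>u_2>\dots>x_1$. By Proposition 3.1 iii),
$$U''(u_j)\ge e^{-\delta/\sigma}U''(u_0)>0\qquad\text{for all }j .$$
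The limit of $(u_j)$ is then a non-isolated minimizer of $U$ at which $U''>0$. This is impossible. □

### 3.3 Convergence and related results

**Theorem 3.1.** *Assume $\mathcal L_1$)–$\mathcal L_3$) and Laplace noise. Let $\sigma_n\to0$, and let $c_n$ be the leader's loss in an arbitrary equilibrium of $\Gamma_{\sigma_n}$. Then:*

i) *every accumulation point of $(c_n)$ equals $V(x^N)$ for some $x^N\in\mathcal N$;*

ii) *if $\mathcal N=\{x^N\}$ and $(L_{xx}+L_{xz})(x^N,x^N)\ne0$, then $c_n=V(x^N)+O(\sigma_n)$;*

iii) *if the level set $\{V=V(x^N)\}$ has Lebesgue measure zero for each $x^N\in\mathcal N$, then every weak accumulation point of the outcomes is the point mass at a Nash equilibrium of the simultaneous game.*

*Proof. Proof of i) and ii).* At $\underline x$ we have $\langle L_z\rangle_-=0$, so Lemma 3.1 iii) gives $k(\underline x)=O(\sigma)$. By Proposition 3.2, $0\le z(\underline x)-\underline x\le K'\sigma$. Lemma 3.1 ii) now yields
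$$L_x(\underline x,\underline x)=O(\sigma),\qquad c=V(\underline x)+O(\sigma).$$
Since $\underline x$ stays in a compact subset of $(0,1)$, both statements follow.

*Proof of iii).* Pass to a subsequence along which $\underline x_n\to x^N\in\mathcal N$. By Helly's theorem we may also assume $z_n\to z_\infty$ pointwise. Put $c_\infty=V(x^N)$.

*Claim: $z_\infty(s)<s$ for almost every $s\in(x^N,1)$.*

Let $s$ be a continuity point of $z_\infty$ with $V(s)\ne c_\infty$, and suppose $z_\infty(s)\ge s$. Then
$$c_\infty\le\lim U_n(s)=L(s,z_\infty(s))\le V(s),$$
so $V(s)>c_\infty$. By Proposition 3.2 and Lemma 3.1 ii), $V\le c_n+O(\sigma_n)$ on $\Sigma_n$. Hence $\Sigma_n$ eventually misses a fixed neighborhood of $s$. Since $\overline x_n\ge z_n(s)$, the point $s$ lies in a gap $(u_n,v_n)$.

Along a further subsequence, the endpoints and the numbers of Lemma 3.2 converge to $a\le u<s<v\le b$. By (4), the integral of $g$ over the gap is $O(\sigma_n)$. So $z_\infty\in\{a,b\}$ almost everywhere on $(u,v)$. By monotonicity, $z_\infty=b$ on $(s,v)$ and $z_n(v_n)\to b$.

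It follows that $L(\cdot,b)\ge c_\infty$ on $(s,v)$. Lemma 3.1 at $v_n$ gives $L(v,b)=c_\infty$ and $L_x(v,b)\ge0$. Thus $v$ minimizes the convex function $L(\cdot,b)$. But $b>x^N$ gives $L(x^N,b)<c_\infty$. This contradiction proves the claim.

Where $z(s)<s$, formula (1) gives
$$\pi_s((s,1])=O\big(\sigma z'(s)/(s-z(s))\big).$$
Since $\sigma_nz_n'\to0$ in $L^1$, the claim shows that $\pi_s((s,1])\to0$ in measure on $(x^N,1)$. The density $p$ of the signal satisfies $p\le1/(2\sigma)$ and $\sigma(\log p)'=2\pi_s((s,+\infty))-1$. Therefore
$$p_n(s)\le\exp\big(-(s-x^N-o(1))/\sigma_n\big)\qquad\text{uniformly in }s\ge x^N .$$

As $\xi\ge\underline x_n$, both the signal and $\xi$ converge to $x^N$ in probability. The same holds for the perceived action, by $z_n\ge\underline x_n$, monotonicity and the claim. So the outcomes converge to the point mass at $(x^N,\psi(x^N))$. □

The condition in iii) holds, for instance, when $V$ is analytic or strictly quasiconvex.

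**Example 3.1** Let $X=Y=[0,1]$, $l=-x(1-x-y)$ and $f=-y(1-x-y)$. Then
$$\psi(x)=\frac{1-x}2,\qquad L(x,z)=-\frac{x(1-2x+z)}2,\qquad V(1)=0>-\frac1{16}=\min_xL(x,0).$$
All the assumptions of Theorem 3.1 hold. The unique LSE is $(1/2,1/4)$ and gives the leader the profit $1/8$. Under Laplace noise, *every* equilibrium gives her $1/9+O(\sigma)$, and the outcomes converge to the Cournot point $(1/3,1/3)$.

The loss of the advantage is already visible on finite grids.

**Corollary 3.1.** *Assume $\mathcal L_1$)–$\mathcal L_3$) and Laplace noise, and let $\delta>0$. For each small $\sigma$ there is $\delta'>0$ with the following property. If the leader is restricted to a finite $\delta'$-dense subset of $X$, her loss in every equilibrium is within $\delta$ of $V(\mathcal N)$.*

*Proof.* Fix $\sigma$, and take equilibria $\mu_j$ on grids whose mesh tends to $0$. Along a subsequence, $\mu_j\to\mu$ weakly. The perceived actions converge pointwise. The functions $U_j$ are equi-Lipschitz, so they converge uniformly to $U$. Hence $\int U\,d\mu=\lim c_j=\min_XU$, and $\mu$ defines an equilibrium of $\Gamma_\sigma$. Now apply Theorem 3.1 i). □

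This does not conflict with [6], where the finite game is fixed before the noise vanishes.

## 4 From Laplace to Gaussian noise

Now $\rho$ is the standard normal density and $\varepsilon=\sigma^2$. We allow finitely many followers with vector actions, and $F=(\nabla_{y_i}f_i)_i$ now denotes their joint gradient. We consider a point $(x^*,y^*)$ such that:

$\mathcal G_1$) it is interior to $X\times Y$, and the losses are $C^2$ near $X\times Y$ and real analytic near $(x^*,y^*)$;

$\mathcal G_2$) $y^*$ is a strict Nash equilibrium of the followers at $x^*$ and is their only mixed equilibrium there; moreover, each $\nabla^2_{y_i}f_i(x^*,y^*)$ is positive definite and $D_yF(x^*,y^*)$ is invertible;

$\mathcal G_3$) it is an isolated LSE.

### 4.1 Normalization and a reference strategy

**Lemma 4.1.** *Let $\mathcal U$ be a neighborhood of $y^*$. For every belief $\pi$ weakly close enough to $\delta_{x^*}$, each mixed equilibrium of the followers is a single point $y\in\mathcal U$, and $\int F(x,y)\,\pi(dx)=0$.*

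*Proof.* As $\pi\to\delta_{x^*}$, mixed equilibria converge to $\delta_{y^*}$, by compactness and uniqueness. The expected loss of follower $i$ then converges in $C^2$ to $f_i(x^*,\cdot,y^*_{-i})$. This function has a unique minimizer, which is interior and nondegenerate. So eventually his best reply is unique, close to $y_i^*$, and satisfies the first-order condition. □

For $x$ near $x^*$, the followers' only equilibrium is therefore the analytic solution $\psi(x)$ of $F=0$. By $\mathcal G_3$), $x^*$ is a strict local minimizer of $V(x)=l(x,\psi(x))$.

Suppose that $l_x(x^*,y^*)\ne0$. We make the following changes.

1. Translate so that $(x^*,y^*)=0$ and $l(0,0)=0$. Reflect $x$ if needed, and rescale $l$, so that $l_x(0,0)=1$.
2. Since $V'(0)=0$, choose linear coordinates in $\mathbb R^M$ in which $\psi'(0)=\mathbf e_1$ and $\nabla_yl(0,0)=-\mathbf e_1$. Multiply $F$ by $D_yF(0,0)^{-1}$.
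3. Divide $x,y,s,\sigma,l$ and $F$ by the same small number.

Given $\gamma>0$, we can arrange in this way that the following holds, with the maximum norm on vectors.

N1) $l=x-y_1+\tilde l$ and $F=y-x\mathbf e_1+\tilde F$. For $\tilde l$ and for each component of $\tilde F$, the Taylor coefficients $a_\alpha$ satisfy $\sum|a_\alpha|100^{|\alpha|}\le\gamma$.

N2) For $|x|\le3$, the followers' only equilibrium is $\psi(x)$, and $V(x)>0$ if $x\ne0$.

N3) If $\pi(|x|>3)$ is small enough, each equilibrium under $\pi$ is a point $y$ with $|y|\le10$ and $\int F(x,y)\,d\pi=0$.

For the bound in N3), use Lemma 4.1 with a neighborhood on which $|\tilde F|\le(|x|+|y|)/2$. This gives $|y|\le9+O(\pi(|x|>3))$. We take $\gamma$ small, depending only on $M$. The constants in $O(\gamma)$ depend only on $M$.

The next lemma constructs a reaction $\eta$ that makes the leader indifferent, up to an exponentially small error. It also constructs a function $\varphi$ that encodes beliefs supporting $\eta$. The proof is in the spirit of the analytic symbol estimates of [3].

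**Lemma 4.2.** *Let $\varepsilon$ be small and $|c|\le\gamma$. There are polynomials $\eta(s)$ and $B(x,s)$ with values in $\mathbb R^M$, and real polynomials $\varphi(x)$ and $G(x,s)$, such that*
$$l(x,\eta(s))-c=(x-s+\varepsilon\partial_s)G+O(2^{-1/(4\varepsilon)}), \tag{7}$$
$$F(x,\eta(s))=(s-\varphi(x)+\varepsilon\partial_x)B+O(2^{-1/(4\varepsilon)}), \tag{8}$$
*uniformly for complex $|x|,|s|\le1$. In the norm $\sum|a_{ij}|2^i8^j$ of a polynomial $\sum a_{ij}x^is^j$, the polynomials $\eta-s\mathbf e_1$, $\varphi-x$ and $B-\mathbf e_1$ have norm at most $6\gamma$, and $G$ has norm at most $2$.*

*Proof.* Let $J=\lfloor1/(4\varepsilon)\rfloor$. Give the monomial $x^is^jt^k$ the degree $i+j+2k$ and the weight $2^i8^j(4\varepsilon)^k$. We work with polynomials modulo the monomials of degree greater than $J$. With the weighted $\ell^1$ norm, they form a Banach algebra.

The operators $T_x=t\partial_x$ and $T_s=t\partial_s$ raise the degree, so they act on this algebra. Their norms are at most $1/2$. Write $l=\sum_jx^jl_j(y)$, and similarly for $F$, $\tilde l$ and $\tilde F$.

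*Step 1.* We look for $h$ and $\eta$, independent of $x$, such that, with $M_j=(h+T_s)^j1$,
$$\sum_j(s-T_s)^j\,l_j(\eta)=c,\qquad\sum_jF_j(\eta)M_j=0. \tag{9}$$
Let $P$ and $Q$ be the same sums formed with $\tilde l$ and $\tilde F$. Then (9) reads
$$\eta_1=s-c+P,\qquad h=s-c+P+Q_1,\qquad\eta_i=-Q_i\quad(i\ge2).$$
On the unit ball around $(h,\eta)=(s,s\mathbf e_1)$, the norms and the Lipschitz constants of $P$ and $Q$ are at most $\gamma$, by N1). The contraction principle gives a solution within $3\gamma$ of the center.

Since $x$ commutes with $s-T_s$, the first equation in (9) gives $l(x,\eta)-c=(x-s+T_s)G$, where
$$G=\sum_j\sum_{i<j}x^{j-1-i}(s-T_s)^i\,l_j(\eta),\qquad\|G\|\le2 .$$

*Step 2.* Let $\mathcal D=s-\varphi+T_x$. We solve $\mathcal DB^0=h-x$ with $B^0=1+\tilde B$ and $\varphi=x+\tilde\varphi$, where $\tilde\varphi$ is independent of $s$. The equation is
$$s\tilde B-\tilde\varphi=h-s+(x+\tilde\varphi-T_x)\tilde B .$$
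Each element $\Xi$ of the algebra is uniquely of the form $s\tilde B-\tilde\varphi$ with $\deg\tilde B<J$, and $\|\Xi\|=8\|\tilde B\|+\|\tilde\varphi\|$. On $\|\Xi\|\le1$, the right-hand side is $\frac12$-Lipschitz in $\Xi$. So there is a solution with $\|\Xi\|\le6\gamma$.

*Step 3.* The operator $\mathcal D$ commutes with $x+T_s$ and with multiplication by $M_j$. Moreover,
$$x^{j+1}-M_{j+1}=(x+T_s)(x^j-M_j)+(x-h)M_j .$$
Hence $x^j-M_j=\mathcal DB_j$, where $B_0=0$ and $B_{j+1}=(x+T_s)B_j-M_jB^0$. By induction, $\|B_j\|\le10^j$. The second equation in (9) gives $F(x,\eta)=\mathcal DB$, with
$$B=B^0\mathbf e_1+\sum_j\tilde F_j(\eta)B_j,\qquad\|B-\mathbf e_1\|\le2\gamma .$$

Finally, regard the identities for $l$ and $F$ as identities of convergent power series. They hold up to series of bounded norm whose monomials all have degree greater than $J$. Setting $t=\varepsilon$ and taking $|x|,|s|\le1$ gives (7) and (8). □

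### 4.2 Instability

**Theorem 4.1.** *Assume $\mathcal G_1$)–$\mathcal G_3$), Gaussian noise, and $l_x(x^*,y^*)\ne0$. There are $\delta,\kappa>0$ such that, for small $\sigma$, every equilibrium of $\Gamma_\sigma$ satisfies*
$$\mu([x^*-\delta,x^*+\delta])\le e^{-\kappa/\sigma^2}.$$

*Proof.* We use the normalization above. Along a sequence of equilibria with $\sigma\to0$, call a point *heavy* if $\varepsilon\log\mu(\mathcal U)\to0$ for each of its neighborhoods $\mathcal U$. Call a quantity *negligible* if it is $O(e^{-\kappa/\varepsilon})$ for some $\kappa>0$.

If the theorem fails, there is a sequence along which $0$ is heavy. Fix such a sequence and let $r=1/200$.

*Claim 1: $c\to0$, and both $\sup_{|s|\le1}\pi_s(|x|>3)$ and $\mu(r\le|x|\le3)$ are negligible.*

If $x_0$ is heavy and $|s-x_0|\le t$, Bayes' rule gives
$$\pi_s(|x-x_0|>3t)\le\frac{e^{-2t^2/\varepsilon}}{\mu(|x-x_0|\le t/2)\,e^{-9t^2/(8\varepsilon)}} .$$
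This is negligible for each fixed $t>0$.

Suppose also that $|x_0|\le3$, and take support points converging to $x_0$. The signals they generate converge to $x_0$, and the posteriors converge to $\delta_{x_0}$. By N2), the reactions converge to $\psi(x_0)$. Hence $c\to V(x_0)$. For $x_0=0$, these facts give the first two assertions.

If the third assertion failed, compactness would give a point with $r\le|x_0|\le3$ that is heavy along a subsequence. Then $V(x_0)=0$, against N2). This proves Claim 1.

Let $\nu$ be $\mu$ conditioned on $[-r,r]$, and let $p=\nu*\rho_\sigma$. Under the prior $\nu$, write $E_s$, $m(s)$ and $v(s)$ for the posterior expectation, mean and variance. From now on, $\|\cdot\|$ is the norm of $L^2(p\,ds)$. Apply Lemma 4.2 and define the Stein-type operator (compare [13])
$$(\mathcal Sh)(s)=E_s\big[(s-\varphi(\xi))h(\xi,s)+\varepsilon h_x(\xi,s)\big].$$
Put $R_j=\mathcal S(x^j)$ and $n_j=\|R_j\|$. For $\varepsilon\le r$ we have $|R_j(s)|\le(1+|s|)100^{-j}$, and so $n_j\le2\cdot100^{-j}$ for small $\varepsilon$.

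*Claim 2: $\sup_jn_j\le n_0$ up to a negligible term.*

Bayes' rule gives $\varepsilon p'=(m-s)p$, $\varepsilon m'=v$ and $R_{j+1}=\mathcal AR_j$, where $\mathcal A=m+\varepsilon\partial_s$. The adjoint is $\mathcal A^*=s-\varepsilon\partial_s$, and $\mathcal A\mathcal A^*-\mathcal A^*\mathcal A=\varepsilon+v$. Since $n_j^2\le n_{j-1}\|\mathcal A^*R_j\|$, we get
$$n_j^4\le n_{j-1}^2\Big(n_{j+1}^2+\int(\varepsilon+v)R_j^2\,p\Big). \tag{10}$$

As $\varphi'\ge1/2$ on $[-r,r]$,
$$R_1-mR_0=\varepsilon-\operatorname{Cov}_s(\xi,\varphi(\xi))\le\varepsilon-v/2.$$
Thus $v\le2\varepsilon+2|R_0|+2|R_1|$. Splitting the integral at $|s|=1$, we obtain
$$\int(\varepsilon+v)R_j^2\,p\le3\varepsilon n_j^2+4\cdot100^{-j}(n_0+n_1)n_j+100^{-2j}\zeta^2, \tag{11}$$
where $\zeta^2=4\int_{|s|>1}(1+|s|)^3p$ is negligible.

Let $J'=\lfloor1/(8\varepsilon)\rfloor$. Define $\lambda_1=1$ and $\lambda_{j+1}^2=\lambda_j^2-3\varepsilon-4^{-j}$, so that $\frac12\le\lambda_j\le1$ for $j\le J'$. Let $\bar n$ be the maximum of $n_j/(\lambda_1\cdots\lambda_j)$ over $0\le j\le J'$.

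Suppose that $\bar n>\zeta$ and that the maximum is attained at some $0<j<J'$. Then
$$n_{j-1}\le n_j/\lambda_j,\qquad n_{j+1}\le\lambda_{j+1}n_j,\qquad n_0,n_1,\zeta\le2^jn_j.$$
By (10) and (11), $\lambda_j^2\le\lambda_{j+1}^2+3\varepsilon+9\cdot50^{-j}$. This is false, because $9\cdot50^{-j}<4^{-j}$. Hence $\bar n\le\max\{n_0,\zeta,2^{J'}n_{J'}\}$. Both $2^{J'}n_{J'}$ and $\sup_{j>J'}n_j$ are negligible, which proves Claim 2.

*Claim 3: $n_0$ is negligible.*

By Claim 1 and N3), for almost every $|s|\le1$ the followers play a point $y(s)$ with $|y(s)|\le10$. Put $W=y-\eta$.

Their first-order condition gives $E_sF(\xi,y(s))=O(\pi_s(|x|>r))$. This function is negligible in $L^2([-1,1],p)$. Indeed, $p$ is at most the signal density divided by $\mu([-r,r])=e^{-o(1)/\varepsilon}$, and Claim 1 applies. By (8) and N1), up to a function negligible in this space,
$$W=-H^{-1}\mathcal SB,\qquad H(s)=\int_0^1E_sD_yF(\xi,\eta+tW)\,dt=\mathrm{Id}+O(\gamma). \tag{12}$$

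We turn to the leader. Write $l(x,y(s))-l(x,\eta(s))=-A(x,s)\cdot W(s)$, where $A=-\int_0^1\nabla_yl(x,\eta+tW)\,dt$. On $\operatorname{supp}\nu$ we have $U=c$ and $U'=0$. Moreover,
$$\rho_\sigma(s-x)\,(x-s+\varepsilon\partial_s)G=\varepsilon\partial_s\big(G\rho_\sigma(s-x)\big).$$
By (7) and the Gaussian tail bound, the function
$$\Lambda(x)=\int_{-1}^1A(x,s)\cdot W(s)\,\rho_\sigma(s-x)\,ds$$
and its derivative are therefore uniformly negligible on $\operatorname{supp}\nu$. So the quantity
$$\int\big[(x-\varphi(x))\Lambda+\varepsilon\Lambda'\big]d\nu=\int_{-1}^1W\cdot\mathcal SA\;p\,ds$$
is negligible. By (12), $\int_{-1}^1\mathcal SA\cdot H^{-1}\mathcal SB\;p$ is negligible too.

For $|s|\le1$, the coefficients of $x^j$ in $A-\mathbf e_1$ and in $B-\mathbf e_1$ are at most $6\gamma2^{-j}$ in norm. By Claim 2, both $\mathcal SA$ and $\mathcal SB$ differ from $R_0\mathbf e_1$ in $L^2([-1,1],p)$ by $O(\gamma)n_0$ plus a negligible term. The last integral thus equals $(1+O(\gamma))n_0^2$ up to a negligible term. Since $\gamma$ is small, Claim 3 follows.

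*Claim 4: $n_0$ is not negligible.*

Put $s=x\in[-r,r]$ in (7) and (8). Uniformly in $x$, we get
$$l(x,\eta(x))=o(1),\qquad F(x,\eta(x))=(x-\varphi(x))B(x,x)+o(1).$$
Compare these with $l(x,\psi(x))=V(x)$ and $F(x,\psi(x))=0$. By N1),
$$V(x)=(1+O(\gamma))(x-\varphi(x))+o(1).$$
Since $V\ge0$, we have $x-\varphi(x)\ge-o(1)$ on $[-r,r]$. Hence $R_0p\ge-\varepsilon p'-o(1)p$.

Fix $\alpha>0$. Multiplying by $e^{\alpha s/\varepsilon}$ and integrating by parts gives
$$\int R_0e^{\alpha s/\varepsilon}p\ge(\alpha-o(1))\int e^{\alpha s/\varepsilon}p.$$
By the Cauchy–Schwarz inequality and $\operatorname{supp}\nu\subseteq[-r,r]$,
$$n_0\ge(\alpha-o(1))\,e^{-(2\alpha r+\alpha^2/2)/\varepsilon}.$$
As $\alpha$ is arbitrary, Claim 4 holds. It contradicts Claim 3, and the proof is complete. □

**Corollary 4.1.** *Assume $\mathcal G_1$)–$\mathcal G_3$), Gaussian noise, and that $l(\cdot,y^*)$ is convex. Then $(x^*,y^*)$ is a limit of equilibrium outcomes along some sequence $\sigma_n\to0$ if and only if it is a Nash equilibrium of the simultaneous game.*

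*Proof.* A Nash equilibrium is an equilibrium outcome for every $\sigma$. If $(x^*,y^*)$ is not one, convexity gives $l_x(x^*,y^*)\ne0$, and Theorem 4.1 applies. □

## 5 Conclusions

Lower Stackelberg equilibria withstand errors in payoffs and constraints, but they can be destroyed by arbitrarily small errors of observation. Mixed strategies repair this in generic finite games. They do not repair it in the continuous games studied here.

Under Laplace noise and $\mathcal L_1$)–$\mathcal L_3$), the leader keeps none of her advantage in the limit. Under Gaussian noise and the assumptions of Corollary 4.1, an LSE survives only when it requires no commitment.

Both theorems concern a scalar leader action, and each uses the exact form of the noise. Theorem 4.1 also uses analyticity, and it does not identify the outcomes that survive. Natural next questions are which noise laws produce the complete collapse of Theorem 3.1, and what happens when the leader has several decision variables.
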